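# Impartial Trimmed k-means for the Supremum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study impartial trimmed k-means of continuous functions under the supremum distance. Optimal centers exist among the bounded functions, and the sample problem reduces to one involving only the matrix of distances. If the population centers are unique among bounded functions, they are continuous and all their sample versions converge uniformly. The main result is √n-asymptotic normality in the supremum norm, for curves on [0,1] with Lipschitz derivative, under regularity and nonsingularity conditions. For smooth convex penalties we verify every hypothesis, uniqueness included, for a C² signal plus any Gaussian noise with full support in C²[0,1], and for well separated mixtures of truncated versions of this model with remote contamination.

*Key words:* Asymptotic Normality, Cluster Analysis, Functional Data, Impartial Trimming, Supremum Norm.

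## 1 Introduction

Impartial trimmed k-means (ITkM), introduced in [8], choose k centers together with a proportion α of the data to be discarded. Cuesta-Albertos and Fraiman [7] carried the method to functional data. They name the $L^\infty$ distance among their reasons for working in Banach spaces, but their existence and consistency theorems require uniform convexity, which excludes it. They also leave open the asymptotic distribution of their estimates. Here we obtain existence, consistency and the asymptotic distribution of the unrestricted estimate for the supremum distance.

The available methods do not apply to this norm.

- The proofs of norm consistency in [7], [9], [13] and [15] extract weakly convergent subsequences, and then use the geometry of the space to make the convergence strong. Neither step is available in C[0,1].
- The central limit theorems for k-means [17] and ITkM [10] are Euclidean. The one for spatial quantiles in [6] needs a smooth norm, and the risk bounds in [3] and [16] are for Hilbert spaces.
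- Means for polytope norms have recently been studied in [18], in finite dimension.

To our knowledge, no limit law was known for the supremum distance between curves, even with one center and no trimming.

The difficulty is that a curve acts on its center only at its *peak*, the point where the two are farthest apart. The empirical score is therefore a sum of point masses, and it does not tend to zero in the dual norm. What compensates for this is that a perturbation $u$ of the center displaces the peaks. On average this has a cost that behaves like $\int (u')^2$, although no derivative appears in the criterion. We prove a nonlinear version of this bound, use it to obtain compactness of the normalized errors, and identify their limit by translating the distribution.

Section 2 defines the parameters and the estimates. Section 3 contains the general results, and Section 4 applies them to Gaussian noise. All proofs are in the Appendix.

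Throughout, $T$ is a compact metric space, $\ell^\infty(T)$ is the space of all bounded real functions on $T$, and $\|\cdot\|$ is the supremum norm. The data $X_1,X_2,\dots$ are independent with Borel law $P$ on $C(T)$, and $P_n$ is the empirical measure. We write $Qf=\int f\,dQ$. Quantiles are lower quantiles, and $c,C$ are positive constants which may change from line to line.

## 2 Trimmed parameters and estimates for the supremum distance

### 2.1 The parameters

Fix $k\ge1$, $\alpha\in[0,1)$ and a continuous, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. For $H=(h_1,\dots,h_k)\in\ell^\infty(T)^k$ put $d_H(x)=\min_j\|x-h_j\|$ and

$$D(H,P)=\inf\{P[\tau\,\Phi(d_H)]:\ 0\le\tau\le1,\ P\tau\ge1-\alpha\},\qquad I(P)=\inf_H D(H,P).$$

When $\alpha=0$ we assume that $I(P)<\infty$. A tuple attaining $I(P)$ is a *trimmed k-mean* of $P$. Uniqueness and convergence of tuples are understood up to the order of their entries.

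If $q$ is the quantile function of $d_H$ under $P$, then

$$D(H,P)=\int_0^{1-\alpha}\Phi(q(t))\,dt\ \ge\ P\Phi(d_H\wedge s)-\alpha\Phi(s),\qquad s\ge0. \tag{1}$$

For $\alpha>0$ there is equality at the *trimming radius* $s=q(1-\alpha)$. This radius is a 1-Lipschitz function of $H$.

### 2.2 The estimates

The estimates are the trimmed k-means of $P_n$. In [7] the search is also restricted to sample curves, so that only the matrix of distances is needed. For the supremum distance the unrestricted problem already has this property.

**Proposition 2.1** *$I(P_n)$ is the minimum of $n^{-1}\sum_i\tau_i\Phi(r_i)$ over weights $\tau_i\in[0,1]$ with sum $n(1-\alpha)$, partitions of the sample into at most $k$ groups, and radii $r_i\ge0$ such that*

$$r_i+r_{i'}\ge\|X_i-X_{i'}\|\quad\text{whenever } i,i' \text{ are in the same group.}$$

*Given a solution, one obtains a trimmed k-mean of $P_n$ by choosing for each group $G$ any function between the continuous functions*

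$$\max_{i\in G}(X_i-r_i)\qquad\text{and}\qquad\min_{i\in G}(X_i+r_i).$$

This is a consequence of the hyperconvexity of $\ell^\infty(T)$ [1]. For a single median in $\mathbb R^d$, compare [11]. When $\Phi$ is convex the minimization over the radii is a convex program. The search over partitions and weights remains combinatorial.

A sample center is thus a whole band of functions. Our results hold for every choice within the band.

## 3 Existence, Consistency and Asymptotic Normality

**Theorem 3.1 (Existence)** *$P$ has a trimmed k-mean in $\ell^\infty(T)^k$.*

**Theorem 3.2 (Consistency)** *Suppose that the trimmed k-mean $H$ of $P$ is unique in $\ell^\infty(T)^k$. Then its entries are continuous and, almost surely, every sequence of trimmed k-means of $P_n$ converges uniformly to $H$. If $\alpha>0$, the same holds with $P_n$ replaced by any sequence of laws converging weakly to $P$.*

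**Remark 3.3** Uniqueness among continuous functions is not enough. Take $k=1$, $\alpha=0$, $\Phi(t)=t^2$ and $X=Y/\|Y\|$, where $Y$ is a standard Brownian motion on [0,1]. By symmetry $E\|X-h\|^2\ge1$, with equality only if $\|x-h\|=1$ on the support of $X$. This forces $h=0$ on $(0,1]$, so $0$ is the only continuous mean.

However, if $h_n$ is a continuous sample mean, so is $\min_i(X_i+\|X_i-h_n\|)$, whose value at $0$ is at least $1-\|h_n\|$. Hence for every $n$ some continuous sample mean has norm at least $1/2$.

For the limit law, **we assume in the rest of this section and in Section 4 that $T=[0,1]$, that $\alpha\in(0,1)$, and that $\Phi$ is $C^2$ on $[0,\infty)$ with $\Phi'>0$ on $(0,\infty)$.**

Let $H$ be a trimmed k-mean with trimming radius $r$. Put $d_j(x)=\|x-h_j\|$ for $j\ge1$, and $d_0\equiv r$. The *cells* are

$$A_j=\{x:\ d_j(x)<d_l(x)\text{ for all } l\in\{0,\dots,k\}\setminus\{j\}\},\qquad j=0,\dots,k,$$

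so that $A_0$ is the trimmed region.

For $j\ge1$, call $x$ *$j$-simple* if $|x-h_j|$ has a single maximizer $\theta_j=\theta_j(x)$. Let $\sigma_j$ be the sign of $x-h_j$ there, and write

$$e_j(f)=\sigma_j f(\theta_j).$$

This is a function of $x$, which we set to zero if $x$ is not $j$-simple. By convention every curve is $0$-simple.

Let $[x]=\|x'\|+\mathrm{Lip}(x')$, with $[x]=\infty$ if $x$ does not have a Lipschitz derivative. Let $W^{1,2}$ be the Sobolev space on [0,1], and $\mathbb H=\mathbb R\times(W^{1,2})^k$. The real coordinate accounts for the trimming radius. Fix some $\eta>0$ and put $O_j=\{d_j<r+\eta\}$. In (C1), (C2) and (C4), $j$ ranges over $1,\dots,k$.

**(C1) Smoothness.** $[h_j]<\infty$ and $\int_{O_j}[x]^4\,dP<\infty$.

**(C2) Peaks.** Almost every $x\in A_j$ is $j$-simple. There is $c_0>0$ such that, for every Borel $J\subset(0,1)$ and $\sigma=\pm1$,

$$P(A_j,\ \theta_j\in J)\le |J|/c_0,\qquad P(A_j,\ \theta_j\in J,\ \sigma_j=\sigma,\ d_j\ge c_0,\ [x]\le1/c_0)\ge c_0|J|.$$

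**(C3) Boundaries.** $P(\bigcup_j A_j)=1$. For $j\ne l$ in $\{0,\dots,k\}$, the measures

$$\varepsilon^{-1}P(\,\cdot\,\cap A_j\cap\{d_l-d_j\le\varepsilon\})$$

converge weakly on $C[0,1]$, as $\varepsilon\downarrow0$, to a finite measure $\Gamma_{jl}=\Gamma_{lj}$. Under $\Gamma_{jl}$, almost every curve is $j$-simple and $l$-simple and has $d_i>d_j$ for $i\notin\{j,l\}$. Some $\Gamma_{0j}$ is nonzero.

**(C4) Translations.** There is a linear space $\mathcal G_j\subset W^{1,2}$ such that for each $g\in\mathcal G_j$ some $\beta^j_g\in L^1(P)$ satisfies

$$P[F(\cdot-\delta g)-F]=-\delta\,P[F\beta_g^j]+o(\delta),\qquad\delta\to0,$$

uniformly over Borel functions $F$ with $|F|\le1$ which vanish outside $O_j$.

Put $\mathcal G=\mathbb R\times\mathcal G_1\times\dots\times\mathcal G_k$. For $g\in\mathcal G$ and $v\in\mathbb H$, the role of the Hessian is played by

$$\begin{aligned}B(g,v)={}&\sum_{j=1}^k\int_{A_j}\Phi'(d_j)\,e_j(v_j)\,\beta^j_{g_j}\,dP+\sum_{1\le j\ne l\le k}\int\Phi'(d_j)\,e_j(v_j)\,e_l(g_l-g_j)\,d\Gamma_{jl}\\&+\Phi'(r)\sum_{j=1}^k\int\big(g_0e_j(v_j)+v_0e_j(g_j)-g_0v_0\big)\,d\Gamma_{0j}.\end{aligned}\tag{2}$$

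**(C5) Nonsingularity.** If $v\in\mathbb H$ and $B(g,v)=0$ for all $g\in\mathcal G$, then $v=0$.

Finally, the score in the direction $u=(u_0,\dots,u_k)$ is the function

$$S_u=\sum_{j=1}^k1_{A_j}\Phi'(d_j)e_j(u_j)+\Phi'(r)(1_{A_0}-\alpha)u_0 .$$

**Theorem 3.4 (Asymptotic normality)** *Suppose that $H$ is unique and that (C1)–(C5) hold. Then for $P$-almost every $x$ there is a unique $\Psi(x)\in\mathbb H$ such that*

$$B(g,\Psi(x))=S_g(x)\qquad\text{for all } g\in\mathcal G .$$

*The function $\Psi$ is centered and essentially bounded in $\mathbb H$. Uniformly over all trimmed k-means $(h_1^n,\dots,h_k^n)$ of $P_n$, suitably labeled,*

$$\max_{1\le j\le k}\Big\|\sqrt n\,(h^n_j-h_j)-\frac1{\sqrt n}\sum_{i=1}^n\Psi_j(X_i)\Big\|\longrightarrow0$$

*in outer probability. In particular, $\sqrt n\,(h_j^n-h_j)_{j\le k}$ converges in law, for the supremum norm, to a centered Gaussian process with paths in $(W^{1,2})^k$.*

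**Remark 3.5** Conditions (C3) and (C5) are counterparts of the conditions on surface integrals and on the Hessian in [17]. Condition (C4) is a local form of Fomin differentiability, and replaces smoothness of a density. Together with (C5), it requires the law to be infinite-dimensional. Conditions (C1)–(C5) impose no smoothness or moments on curves outside $\bigcup_jO_j$.

**Remark 3.6** Theorem 3.4 allows overlapping clusters, but we verify its hypotheses only in the models of the next section. It does not cover rough curves such as Brownian paths, to which only Theorems 3.1 and 3.2 apply.

## 4 An example: signals observed with Gaussian noise

Let $h_1,\dots,h_k\in C^2[0,1]$, and let $Z_1,\dots,Z_k$ be centered Gaussian elements of $C^2[0,1]$ with full support. The process with covariance $e^{-(s-t)^2}$ is one instance. Let $Q_j$ be the law of $h_j+Z_j$ given $\|Z_j\|\le b$, and consider the mixture

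$$P=p_0Q_0+p_1Q_1+\dots+p_kQ_k$$

in either of the following situations.

(a) *One Gaussian population:* $k=1$, $p_0=0$, $b=\infty$, and $\alpha\in(0,1)$ is arbitrary.

(b) *Separated clusters with contamination:* $0<b<\infty$ and $p_0<\alpha<p:=\min_{j\ge1}p_j$. The $h_j$ are at mutual distances greater than $2(M+b)$, where $M>b$ satisfies $(p-\alpha)\Phi(M-b)>\Phi(b)$. The law $Q_0$ is any law on continuous curves at distance greater than $2(M+b)$ from every $h_j$.

For $g$ in the Cameron–Martin space $\mathcal G_j$ of $Z_j$, let $\hat g$ be the associated measurable linear functional (see [4]). Define

$$B_j(g,v)=\int_{A_j}\Phi'(d_j)\,e_j(v)\,\hat g(x-h_j)\,dP,\qquad \nu_j(J)=\int_{A_j\cap\{\theta_j\in J\}}\Phi'(d_j)^2\,dP .$$

**Theorem 4.1** *Let $\Phi$ also be convex. In cases (a) and (b), $(h_1,\dots,h_k)$ is the unique trimmed k-mean of $P$, and (C1)–(C5) hold.*

*Each $B_j$ extends to an inner product on $W^{1,2}$ equivalent to the usual one. Let $(f_{jm})_{m\ge1}$ be its eigenfunctions, orthonormal in $L^2(\nu_j)$, with nondecreasing eigenvalues $\lambda_{jm}$. Then $cm^2\le\lambda_{jm}\le Cm^2$ and, jointly in $j$ and for the supremum norm,*

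$$\sqrt n\,(h_j^n-h_j)\ \xrightarrow{\ \mathcal L\ }\ \sum_{m\ge1}\frac{\xi_{jm}}{\lambda_{jm}}\,f_{jm},$$

*where the $\xi_{jm}$ are independent standard normal variables.*

The variances in this expansion are of order $m^{-4}$ whatever the spectrum of the noise, even for analytic curves. By contrast, the limit law of the ordinary sample mean has the spectrum of the noise.

The theorem also measures, in these models, the loss of efficiency suspected in [7] for centers restricted to the sample. The values of $Z_j$ at $N$ distinct points have a bounded density. So the probability that some $X_i$ lies within $n^{-a}$ of $h_j$ is $O(n^{1-aN})$, for all $a>0$ and all $N$. The restricted estimate is therefore slower than every power of $n$, while the estimate of Proposition 2.1 has rate $n^{-1/2}$.

## 5 Appendix. Proofs

### 5.1 Existence and consistency

**Lemma 5.1** *Let $\emptyset\ne F\subset C(T)$, and let $\rho:F\to[0,\infty)$ satisfy $\rho(x)+\rho(y)\ge\|x-y\|$. Put*

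$$L=\sup_{x\in F}(x-\rho(x)),\qquad U=\inf_{x\in F}(x+\rho(x)).$$

*Then $L\le U$, both are bounded, $L$ is lower semicontinuous and $U$ is upper semicontinuous. Moreover, $\|x-h\|\le\rho(x)$ for all $x\in F$ if and only if $L\le h\le U$.*

PROOF.- The hypothesis says that $x-\rho(x)\le y+\rho(y)$ for all $x,y\in F$. The assertions follow from this and the definitions. •

PROOF OF PROPOSITION 2.1.- Given $H$, assign each curve to a nearest center and take $r_i=d_H(X_i)$. The triangle inequality gives the constraints. Conversely, for feasible radii, Lemma 5.1 provides centers with $d_H(X_i)\le r_i$. The minimum is attained because the radii may be bounded by the diameter of the sample. •

PROOF OF THEOREMS 3.1 AND 3.2.- Suppose that $Q_n\to P$ weakly and that $H_n=(h_j^n)_j$ satisfies

$$\limsup_n D(H_n,Q_n)\le I(P).\tag{3}$$

The functions $x\mapsto\|x-h_j^n\|$ are 1-Lipschitz on the separable space $C(T)$. Along a subsequence they converge pointwise to functions $\rho_j$. Each $\rho_j$ is either identically $\infty$ or satisfies the hypothesis of Lemma 5.1 with $F=C(T)$.

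If $x_n\to x$, then $d_{H_n}(x_n)\to\min_j\rho_j(x)$. Hence the law of $d_{H_n}$ under $Q_n$ converges on $[0,\infty]$ to the law of $\min_j\rho_j$ under $P$. Let $q$ be the quantile function of the latter. Fatou's lemma gives

$$\int_0^{1-\alpha}\Phi(q(t))\,dt\le I(P).$$

For finite $\rho_j$, choose any $h_j$ between the corresponding functions $L_j$ and $U_j$. Choose the remaining $h_j$ arbitrarily. Then $d_H\le\min_j\rho_j$, so every such $H$ is a trimmed k-mean. Taking $Q_n=P$ and a minimizing sequence proves Theorem 3.1.

Under uniqueness there cannot be infinitely many such choices. So every $\rho_j$ is finite and $L_j=U_j=h_j$, which is therefore continuous. Given $\varepsilon>0$, compactness of $T$ yields $x_1,\dots,x_N$ such that $\min_i(x_i+\rho_j(x_i))<h_j+\varepsilon$ on $T$. Thus, eventually,

$$h_j^n\le\min_i(x_i+\|x_i-h_j^n\|)\le h_j+2\varepsilon .$$

The lower bound is symmetric. The argument applies to every subsequence, so (3) implies $H_n\to H$.

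For trimmed k-means of $Q_n$, (3) follows from $D(H,Q_n)\to D(H,P)$. If $\alpha>0$, this holds by (1) and bounded convergence. If $\alpha=0$ and $Q_n=P_n$, it is the strong law of large numbers. Finally, $P_n\to P$ weakly almost surely. •

### 5.2 Asymptotic normality

Lemmas 5.2–5.4 use only (C1)–(C4) and the optimality of $H$. They do not use uniqueness or (C5).

A *perturbation* is $u=(u_0,\dots,u_k)$, where $u_0\le r$ is real and $u_1,\dots,u_k$ are bounded Borel functions. We write $\|u\|$ for the largest norm of an entry. Put $d_0^u=r-u_0$, $d_j^u(x)=\|x-h_j-u_j\|$, and

$$\ell_u=\Phi\big(\min_{0\le j\le k}d_j^u\big)-\alpha\Phi(r-u_0),\qquad N_u=\ell_u-\ell_0+S_u .$$

By (1), for every law $Q$,

$$D\big((h_j+u_j)_j,Q\big)=\max_{u_0}Q\ell_u,\tag{4}$$

and the maximum is attained when $r-u_0$ is the trimming radius.

By (C2), $r>0$. By (C3), $P(A_0)=\alpha$, and $d_H$ charges every one-sided neighborhood of $r$. We work with $\|u\|\le\delta_0$ for a small constant $\delta_0$. There $\ell_u$, $S_u$ and $N_u$ are Lipschitz in $u$, uniformly in $x$.

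Write $\dot v_0=v_0$ and $\dot v_j=e_j(v_j)$. Suppose that $\delta_m\downarrow0$, that $u^m/\delta_m\to v$ uniformly with $v$ continuous, and that $x_m\to x$ with $x$ $j$-simple. Then

$$\delta_m^{-1}\big(d_j^{u^m}(x_m)-d_j(x_m)\big)\longrightarrow-\dot v_j(x).\tag{5}$$

To see this, bound the difference from each side by evaluating at points where the two suprema are attained within $\delta_m^2$. These points tend to $\theta_j(x)$, and the corresponding signs tend to $\sigma_j(x)$.

Dominated convergence now gives $P(\ell_{\delta v}-\ell_0)=-\delta PS_v+o(\delta)$ for continuous $v$. The quantity $PS_v$ does not depend on $v_0$, and the trimming radius moves by $O(\delta)$. Hence (4) and the optimality of $H$ give $PS_v=0$. As $v\mapsto PS_v$ is integration against finite signed measures,

$$PS_u=0\quad\text{for every perturbation } u.\tag{6}$$

Define the nonnegative functions

$$R_u=\sum_{j=1}^k1_{A_j}\Phi'(d_j)\big(d_j^u-d_j+e_j(u_j)\big),\qquad G_u=\sum_{j=0}^k1_{A_j}\big(\Phi(d_j^u)-\Phi(\min_ld_l^u)\big).$$

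The first is the cost of displacing the peak, and the second is the gain from changing cell. Taylor's formula gives $N_u=R_u-G_u+O(\|u\|^2)$ almost everywhere, uniformly.

Call the difference between the two smallest of $d_0,\dots,d_k$ the *gap*. We have $G_u\le C\|u\|$, and $G_u$ vanishes unless the gap is at most $2\|u\|$. So (C3) gives $PG_u\le C\|u\|^2$. Setting

$$|u|_*^2=\|u\|^2+PR_u,$$

and using (6), we obtain

$$P|N_u|\le C|u|_*^2,\qquad P(\ell_u-\ell_0)=PN_u\ge|u|_*^2-C\|u\|^2.\tag{7}$$

Since $|u|_*^2\le C\|u\|$, we may choose $\delta_0$ so that $|u|_*\le1$.

The next lemma shows that $|u|_*$ controls a Sobolev norm, up to a smaller error. Fix $\Lambda\ge c_0^{-1}+\max_j[h_j]$, and consider the Moreau envelopes

$$\bar u_j(t)=\inf_{s\in[0,1]}\{u_j(s)+2\Lambda(s-t)^2\},\qquad \bar u=(u_0,\bar u_1,\dots,\bar u_k).$$

**Lemma 5.2** *We have*

$$\|\bar u\|_{\mathbb H}\le C|u|_*,\qquad\int_0^1|u_j-\bar u_j|\le C|u|_*^2,\qquad\|u-\bar u\|\le C|u|_*^{4/3}.$$

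*Consequently, if $\delta_m\to0$ and $|u^m|_*=O(\delta_m)$, a subsequence of $u^m/\delta_m$ converges uniformly to an element of $\mathbb H$.*

PROOF.- Write $f=u_j$, $\delta=|u|_*$ and

$$\omega(t)=\sup_s\{|f(t)-f(s)|-\Lambda(s-t)^2\}\ge0 .$$

Let $x$ belong to the second event in (C2), with peak $t$ and sign $\sigma$. The peak is interior, so $\sigma(x-h_j)(s)\ge d_j(x)-\Lambda(s-t)^2$ for all $s$. Therefore

$$d_j^u(x)-d_j(x)+\sigma f(t)\ge\sup_s\{\sigma(f(t)-f(s))-\Lambda(s-t)^2\}.$$

Integrating and adding over both signs gives $\int\omega\le C\,PR_u\le C\delta^2$. As $0\le f-\bar f\le\omega$, the second bound follows.

The function $\bar f$ is Lipschitz, and $\|\bar f\|\le\|f\|$. Fix $t$, and take a minimizing sequence for $\bar f(t)$ with $s_i\to s$ and $f(s_i)\to y$. Then $y+2\Lambda(s-t)^2\le f(t)$, whence $\omega(t)\ge\Lambda(s-t)^2$. The parabola $y+2\Lambda(s-\cdot)^2$ touches $\bar f$ from above at $t$. Thus, for almost every $t$,

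$$\bar f'(t)^2=16\Lambda^2(s-t)^2\le16\Lambda\,\omega(t).$$

This proves the first bound.

Given $t_0$, there is $t$ with $|t-t_0|\le\delta^{2/3}$ and $\omega(t)\le C\delta^{4/3}$. Comparing $f(t_0)$, $f(t)$, $\bar f(t)$ and $\bar f(t_0)$ in turn, we get

$$|f(t_0)-\bar f(t_0)|\le2\omega(t)+\Lambda\delta^{4/3}+C\delta\,|t-t_0|^{1/2}\le C\delta^{4/3}.$$

The last assertion follows because closed balls of $W^{1,2}$ are compact in $C[0,1]$. •

**Lemma 5.3** *Let $\delta_m\downarrow0$ and let $u^m/\delta_m\to v\in\mathbb H$ uniformly. Let $g\in\mathcal G$ and $g^m=(a_m,g_1,\dots,g_k)$ with $a_m\to g_0$. Then*

$$\delta_m^{-2}\,P(\ell_{u^m+\delta_mg^m}-\ell_{u^m})\longrightarrow B(g,v)+\tfrac12B(g,g).$$

PROOF.- We begin with a consequence of (C3). Let $\Xi_m$ be uniformly bounded Borel functions which vanish where the gap exceeds $K\delta_m$. Suppose that, for $\Gamma_{jl}\otimes ds$-almost every $(x,s)$, we have $\Xi_m(x_m)\to\Xi_{jl}(x,s)$ whenever

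$$x_m\in A_j,\qquad x_m\to x,\qquad (d_l-d_j)(x_m)/\delta_m\to s.$$

Then

$$\delta_m^{-1}P\,\Xi_m\longrightarrow\sum_{j\ne l}\int\!\!\int_0^K\Xi_{jl}(x,s)\,ds\,d\Gamma_{jl}(x).\tag{8}$$

Indeed, by (C3) the image of $\delta_m^{-1}P|_{A_j}$ under $x\mapsto(x,(d_l-d_j)(x)/\delta_m)$, restricted to $C[0,1]\times[0,K]$, converges weakly to $\Gamma_{jl}\otimes ds$. The layers for different $l$ overlap in probability $o(\delta_m)$, because triple ties are $\Gamma_{jl}$-null. The extended continuous mapping theorem gives (8).

We now drop $m$ from $u^m$ and $\delta_m$. Since $P(A_0)=\alpha$,

$$P\ell_u=\sum_{j=1}^kP[1_{A_j}\Phi(d_j^u)]-PG_u.\tag{9}$$

We compute the contribution of each term to the mixed difference

$$\Delta_m=\delta^{-2}P(\ell_{u+\delta g^m}-\ell_u-\ell_{\delta g}+\ell_0).$$

*The last term.* By (5), formula (8) applies to $\Xi_m=G_u/\delta$, with $\Xi_{jl}=\Phi'(d_j)(\dot v_l-\dot v_j-s)_+$. Hence

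$$\delta^{-2}PG_u\to\frac12\sum_{0\le j<l\le k}\int\Phi'(d_j)(\dot v_l-\dot v_j)^2\,d\Gamma_{jl}.$$

The same applies to $u+\delta g^m$ and to $\delta g$. So the limiting contribution of this term is

$$-\sum_{0\le j<l\le k}\int\Phi'(d_j)(\dot v_l-\dot v_j)(\dot g_l-\dot g_j)\,d\Gamma_{jl}.\tag{10}$$

*The $j$-th term.* Put $f_m=(\Phi(d_j^u)-\Phi(d_j))/\delta$ and $F_m(x)=1_{A_j}(x+\delta g_j)f_m(x)$. The contribution is $\delta^{-1}P[1_{A_j}(f_m(\cdot-\delta g_j)-f_m)]$, which equals

$$\delta^{-1}P[F_m(\cdot-\delta g_j)-F_m]+\delta^{-1}P\big[(1_{A_j}(\cdot+\delta g_j)-1_{A_j})f_m\big].$$

For large $m$ the $F_m$ are uniformly bounded and vanish outside $O_j$. They tend almost everywhere to $-1_{A_j}\Phi'(d_j)\dot v_j$. By (C4), the first summand tends to

$$\int_{A_j}\Phi'(d_j)\,\dot v_j\,\beta^j_{g_j}\,dP.\tag{11}$$

For the second summand put $e_0\equiv0$. Near a $\Gamma_{jl}$-typical curve, translation by $\delta g_j$ increases $d_l-d_j$ by $\delta(e_l(g_j)-e_j(g_j)+o(1))$, by (5). Apply (8), counting both the curves that leave $A_j$ and those that enter it. The limit is

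$$\sum_{l\ne j}\int\Phi'(d_j)\,\dot v_j\,\big(e_j(g_j)-e_l(g_j)\big)\,d\Gamma_{jl}.\tag{12}$$

Adding (10) to the sum over $j\ge1$ of (11) and (12) gives (2). Thus $\Delta_m\to B(g,v)$.

It remains to treat $\chi(\delta)=P(\ell_{\delta g}-\ell_0)$. The case $u=\delta g$ of what we have proved says that $\chi(2\delta)-2\chi(\delta)=\delta^2B(g,g)+o(\delta^2)$. Also $\chi(\delta)=o(\delta)$, by (6). With $t_i=2^{-i}\delta$, telescoping yields

$$\frac{\chi(\delta)}\delta=\sum_{i\ge1}\frac{\chi(2t_i)-2\chi(t_i)}{2t_i}=\frac\delta2B(g,g)+o(\delta).\quad\bullet$$

By (C1), we can choose $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/4})$ such that, with probability tending to one, $[X_i]\le\kappa_n$ for all $i\le n$ with $X_i\in\bigcup_jO_j$.

Let $\mathcal K_n$ consist of the $\kappa_n$-Lipschitz functions $f$ with $\|f\|\le\kappa_n$ for which one of $\kappa_nt^2\pm f(t)$ is convex. Let $\mathcal U_n$ be the set of perturbations with $\|u\|\le\delta_0$ and $h_j+u_j\in\mathcal K_n$ for $j\ge1$. For $g\in\mathcal G$, let $\mathcal U_n(g)$ be the set of those $u+sg$, with $u\in\mathcal U_n$ and $|s|\le1$, which have norm at most $\delta_0$.

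**Lemma 5.4** *For each $g\in\mathcal G$, in outer probability,*

$$\sup_{u\in\mathcal U_n(g)}\frac{|(P_n-P)N_u|}{|u|_*^2+1/n}\to0,\qquad\sup_{u\in\mathcal U_n}\frac{|(P_n-P)S_{u-\bar u}|}{|u|_*^2+1/n}\to0 .$$

PROOF.- We use two results from [19].

- (Corollary 2.7.10.) The convex functions on [0,1] which are bounded by $\kappa$ and $\kappa$-Lipschitz have $\varepsilon$-entropy at most $C(\kappa/\varepsilon)^{1/2}$ in the supremum norm.
- (Lemma 3.4.2.) If every $f$ in a class has $|f|\le K$ and $Pf^2<s^2$, then
$$E^*\sup_f|(P_n-P)f|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2K}{s^2n}\Big),$$
where $\mathcal J=\int_0^s(1+\log N_{[\,]}(\varepsilon))^{1/2}d\varepsilon$ and $N_{[\,]}$ is the $L^2(P)$ bracketing number.

Consider the functions $N_u$ with $u\in\mathcal U_n(g)$ and $|u|_*\le\delta$. Their entropy in the supremum norm is at most $C(\kappa_n/\varepsilon)^{1/2}$. They are bounded by $C\delta$, so (7) gives $PN_u^2\le C\delta^3$. Hence $\mathcal J\le C\kappa_n^{1/4}\delta^{9/8}$, and

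$$\delta^{-2}E^*\sup|(P_n-P)N_u|\le C(\epsilon+\epsilon^2),\qquad\epsilon=\kappa_n^{1/4}n^{-1/2}\delta^{-7/8}.$$

The sum of these bounds over $\delta=2^in^{-1/2}\le2$, $i\ge0$, is $O(\kappa_n^{1/4}n^{-1/16})=o(1)$. This proves the first claim.

For the second, split $u-\bar u$ into its restrictions to $(0,1)$ and to $\{0,1\}$. For large $n$, $\bar u_j\in\mathcal K_n$, so the scores of the first part satisfy the same entropy bound. By Lemma 5.2 and (C2) they are bounded by $C\delta$ and have $L^1(P)$ norm at most $C\delta^2$. The preceding calculation therefore applies to them.

The score of the second part is a combination of $2k$ fixed bounded functions, with coefficients $O(|u|_*^{4/3})$. It contributes $O_P(n^{-1/6})$ to the supremum. •

PROOF OF THEOREM 3.4.- Point evaluations are uniformly bounded on $W^{1,2}$. Hence $S_v(x)=\langle\zeta(x),v\rangle_{\mathbb H}$ for a bounded measurable function $\zeta$ with values in $\mathbb H$, which is centered by (6).

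By the central limit theorem in Hilbert space, $\zeta_n=n^{-1/2}\sum_i\zeta(X_i)$ converges in law to a centered Gaussian element. Its support $\mathbb H_0$ is a closed linear subspace, and $\zeta(X_i)\in\mathbb H_0$ almost surely.

*Step 1. Reduction to $\mathcal U_n$.* By Theorem 3.2, outside events of vanishing probability, all trimmed k-means of $P_n$ are within $o(1)$ of $H$. Their trimming radii $r_n$ are then within $o(1)$ of $r$.

Given such a tuple, apply Lemma 5.1 with

$$F=\{X_i:\|X_i-h_j^n\|\le r_n\},\qquad\rho(x)=\|x-h_j^n\|.$$

With probability tending to one, $F$ is nonempty and contained in $O_j$, and we obtain $L_j\le h_j^n\le U_j$ with $L_j,U_j\in\mathcal K_n$. Every tuple between $(L_j)$ and $(U_j)$ is a trimmed k-mean of $P_n$. These tuples form a connected set and the $h_j$ are distinct, so they are all close to $H$ with the same labeling.

It thus suffices to prove the expansion for *sample solutions*. By this we mean those $u\in\mathcal U_n$ for which $(h_j+u_j)_j$ is a trimmed k-mean of $P_n$, labeled as above, with radius $r-u_0$.

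By (C5) and separability, there is a countable $\mathcal G'\subset\mathcal G$ such that the functionals $B(g,\cdot)$, $g\in\mathcal G'$, separate the points of $\mathbb H$. We take it to consist of $\mathbf 1=(1,0,\dots,0)$ and of directions with $g_0=0$. A diagonal argument gives events $\Omega_n$, with probability tending to one, on which the above holds and on which the suprema in Lemma 5.4 tend to zero uniformly, for each $g\in\mathcal G'$.

Steps 2 and 3 prove the following deterministic claim.

> Along any sequence $n\to\infty$, choose outcomes in $\Omega_n$ for which $\zeta_n\to z$ in $\mathbb H$, and choose sample solutions $u=u^n$. Then $\sqrt n\,u$ converges uniformly to the unique $w\in\mathbb H$ with $B(g,w)=\langle z,g\rangle$ for all $g\in\mathcal G'$.

*Step 2. Compactness.* Put $\delta=\max(|u|_*,n^{-1/2})$, which tends to $0$. Let $r-a$ be the trimming radius of $H$ under $P_n$. Then $|a|\le2\|u\|$. By (4), (7) and Lemma 5.4,

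$$P_n(\ell_u-\ell_0)\le P_n(\ell_{a\mathbf 1}-\ell_0)\le C\|u\|^2+C\delta n^{-1/2}+o(\delta^2).$$

On the other hand, Lemmas 5.2 and 5.4 give

$$|P_nS_u|\le n^{-1/2}|\langle\zeta_n,\bar u\rangle|+o(\delta^2)\le C\delta n^{-1/2}+o(\delta^2).$$

Together with (7), this yields

$$P_n(\ell_u-\ell_0)\ge|u|_*^2-C\|u\|^2-C\delta n^{-1/2}-o(\delta^2).$$

Comparing the two bounds, we find $\delta\le C(\|u\|+n^{-1/2})$. By Lemma 5.2, every subsequence has a further one along which

$$u/\delta\to v\in\mathbb H\ \text{ uniformly},\qquad(\delta\sqrt n)^{-1}\to\lambda\in[0,1],\qquad\|v\|+\lambda>0 .\tag{13}$$

*Step 3. The limit equation.* Put $Y(g)=B(g,v)-\lambda\langle z,g\rangle$. Let $g^n=a_n\mathbf 1+\varepsilon g'\to g$, where $\varepsilon\in\mathbb R$ and $g'\in\mathcal G'$ has $g'_0=0$. Lemma 5.3 and (7) show that $|u+\delta g^n|_*=O(\delta)$. Lemmas 5.3 and 5.4 then give

$$\delta^{-2}P_n(\ell_{u+\delta g^n}-\ell_u)\longrightarrow Y(g)+\tfrac12B(g,g).\tag{14}$$

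First take $g^n=a\mathbf 1$. By (4) the left side is nonpositive, for every real $a$. Hence $Y(\mathbf 1)=0$.

Next, given $\varepsilon$ and $g'$, choose $a_n$ so that $r-u_0-\delta a_n$ is the empirical trimming radius of the perturbed centers. Then $|a_n|\le|\varepsilon|\,\|g'\|$, and we may pass to a subsequence along which $a_n$ converges. By (4) and optimality, the left side of (14) is now nonnegative. Thus $\varepsilon Y(g')+O(\varepsilon^2)\ge0$ for both signs of $\varepsilon$, so $Y(g')=0$.

We have shown that $B(g,v)=\lambda\langle z,g\rangle$ on $\mathcal G'$. If $\lambda=0$, then $v=0$, contrary to (13). Hence $\lambda>0$, and $\sqrt n\,u\to v/\lambda$, which solves the required equations. The solution is unique, so the whole sequence converges. This proves the claim.

*Step 4. Conclusion.* For large $n$, every neighborhood of a point $z\in\mathbb H_0$ contains $\zeta_n$ with probability bounded away from zero. So $z$ is a limit of the kind considered in the claim, and the equations have a unique solution $w=\mathsf Tz$. They hold for all $g\in\mathcal G$, since adding one direction to $\mathcal G'$ does not change $w$.

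The map $\mathsf T:\mathbb H_0\to\mathbb H$ is linear and has closed graph, so it is bounded. Put $\Psi=\mathsf T\zeta$. By the claim, for each compact $K\subset\mathbb H_0$, we have $\|\sqrt n\,u-\mathsf T\zeta_n\|\to0$ uniformly over outcomes in $\Omega_n\cap\{\zeta_n\in K\}$ and over sample solutions. Tightness of $(\zeta_n)$ completes the proof. •

### 5.3 The Gaussian models

PROOF OF THEOREM 4.1.- We use the following standard facts on Gaussian measures [4]: the Cameron–Martin formula and its integration by parts, Fernique's theorem, log-concavity, and density of the Cameron–Martin space in the support. In particular, the distribution function of a continuous seminorm of $Z_j$ is positive and log-concave on $(0,\infty)$, and hence continuous there.

*Step 1. Optimality.* The trimming radius of $H=(h_j)$ satisfies $0<r<b$. Choose $\eta$ with $r+2\eta<b$. On $\{d_j<r+2\eta\}$, $P$ is a positive multiple of the law of $h_j+Z_j$.

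In case (b), $D(H,P)\le\Phi(b)$, and every trimming retains mass at least $p-\alpha$ from each cluster. So an optimal tuple has one center within $M$ of each $h_j$.

Put $\psi(x)=(\Phi(r)-\Phi(\|x\|))_+$. Let $u_0=0$ and, in case (b), $\|u\|\le M$. Then (4) and the separation give

$$D((h_j+u_j)_j,P)-D(H,P)\ge P(\ell_u-\ell_0)=\sum_{j=1}^kp_j\big(\gamma_j(0)-\gamma_j(u_j)\big),\tag{15}$$

where $\gamma_j(f)=E[\psi(Z_j-f)\mid\|Z_j\|\le b]$. Since $\Phi$ is convex, $\psi$ is log-concave. By the Prékopa–Leindler inequality, so is $\gamma_j$. It is also even, and therefore maximal at $0$. Thus $H$ is optimal.

In Steps 2–5 we fix $j$ and write $Z=Z_j$, without conditioning. We write $\theta,\sigma$ for the position and sign of its peak, and $|g|$ for the Cameron–Martin norm. Choose $g_*\in\mathcal G_j$ with $g_*\ge1$ and $g_*'\ge1$. Decompose $Z=\xi g_*+Y$, where $\xi$ has a normal density $\varphi$ and is independent of $Y$.

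*Step 2. Conditions (C1), (C2) and (C4).* Fernique's theorem gives (C1). The Cameron–Martin formula gives (C4), with $\beta_g^j=1_{O_j}\hat g(\cdot-h_j)$.

A continuous Gaussian process on a compact metric space whose increments all have positive variance has almost surely a single maximizer [14, Lemma 2.6]. Applied to $(\sigma,t)\mapsto\sigma Z(t)$, this shows that the peak is unique.

An interior peak is a zero of $Z'$. By Rice's formula [2, Theorem 3.2], these zeros have intensity $E[\,|Z''(t)|\mid Z'(t)=0]\,p_{Z'(t)}(0)$, which is bounded. This gives the upper bound in (C2).

For the lower bound, fix $t_0\in[0,1]$ and put $f(t)=\frac r2-\frac r4(t-t_0)^2$. Let $V$ be a small $C^2$-ball around $f$, in which $x''\le-r/4$ and $r/8\le x\le3r/4$. For small $\varepsilon$ and large $K$, with positive probability there is $|\xi_0|\le K$ such that $Y+\xi_0g_*$ is within $\varepsilon$ of $f$ in $C^2$.

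On this event put $a(t)=-Y'(t)/g_*'(t)$, for $t\in[0,1]$ with $|t-t_0|\le\varepsilon$. Then $|a(t)-\xi_0|\le C\varepsilon$. So $x_t=Y+a(t)g_*$ belongs to $V$, and it has its peak at $t$. Moreover,

$$a'(t)=-x_t''(t)/g_*'(t)\ge c.$$

Integrating over $\xi$ shows that $\Pr(Z\in V,\ \theta\in J)\ge c|J|$ for Borel sets $J$ near $t_0$. Compactness of [0,1] and symmetry give the lower bound in (C2). It holds even when only curves with $r/8\le\|Z\|\le3r/4$ are counted.

*Step 3. Condition (C3).* The cells have total probability one, and $\Gamma_{jl}=0$ for $j,l\ge1$ by separation. For the trimming boundary, note that $\|Z\|\le s$ if and only if $\xi^-(s)\le\xi\le\xi^+(s)$, where

$$\xi^+(s)=\min_t\frac{s-Y(t)}{g_*(t)},\qquad\xi^-(s)=\max_t\frac{-s-Y(t)}{g_*(t)}.$$

These functions are strictly monotone and 1-Lipschitz in $s$. The increments of $Y/g_*$ equal those of $Z/g_*$, so they have positive variance. Hence at $s=r$ the extrema are almost surely attained at single points $t^\pm$, and the derivatives in $s$ are $\pm1/g_*(t^\pm)$.

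The event $\xi^-(r)=\xi^+(r)$ is null, since on it the seminorm $\min_a\|Z+ag_*\|$ equals $r$. By dominated convergence, both one-sided limits in (C3) exist. They equal the same multiple of the measure

$$F\longmapsto E\Big[1_{\{\xi^-(r)<\xi^+(r)\}}\sum_\pm F\big(h_j+Y+\xi^\pm(r)g_*\big)\frac{\varphi(\xi^\pm(r))}{g_*(t^\pm)}\Big].$$

This measure is nonzero and is carried by $j$-simple curves, which proves (C3). It is also symmetric about $h_j$, so (2) reduces to

$$B(g,v)=\sum_{j=1}^kB_j(g_j,v_j)-c\,g_0v_0,\qquad c>0.\tag{16}$$

Here $B_j$ is a positive multiple of

$$A(g,v)=E\big[1_{\{\|Z\|<r\}}\Phi'(\|Z\|)\,\sigma v(\theta)\,\hat g\big].$$

Integration by parts shows that $A$ is symmetric on $\mathcal G_j$, with

$$A(g,g)=E[\psi(Z)(|g|^2-\hat g^2)]=-\frac{d^2}{d\delta^2}E\psi(Z-\delta g)\Big|_{\delta=0}.$$

To bound $A$ we use the smooth, even, convex and 1-Lipschitz functions

$$s_N(x)=N^{-1}\log\int_0^1 2\cosh(Nx(t))\,dt .$$

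If $x_N\to x$ uniformly, then $s_N(x_N)\to\|x\|$. If in addition $x$ has a single peak and $v$ is continuous, then $\partial_vs_N(x_N)\to\sigma v(\theta)$.

*Step 4. The bound $A(g,g)\ge c\int g^2$ on $\mathcal G_j$.* Expand $Z$ in an orthonormal basis of $\mathcal G_j$ which starts with $g/|g|$, and let $Z^N$ be the $N$-th partial sum. Regard

$$\psi_N=(\Phi(r)-\Phi(s_N(Z^N)))_+$$

as a function of $N$ standard normal coordinates. It is even, and concave on the convex set where it is positive. There $W=-\log\psi_N$ satisfies $\nabla^2W\ge\nabla W\,\nabla W^{\top}$.

The Brascamp–Lieb inequality [5] states that, under a density proportional to $e^{-U}$ on a convex open set with $\nabla^2U>0$,

$$\operatorname{Var}F\le E\langle(\nabla^2U)^{-1}\nabla F,\nabla F\rangle.$$

Apply it to $U(y)=|y|^2/2+W(y)$ and $F=\hat g$, which is centered by symmetry. Since $(I+aa^\top)^{-1}=I-aa^\top/(1+|a|^2)$, we get

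$$E[\psi_N(|g|^2-\hat g^2)]\ge E\Big[\frac{\psi_N(\partial_g\psi_N)^2}{\psi_N^2+|\nabla\psi_N|^2};\ \psi_N>0\Big].$$

The denominator is at most $\Phi(r)^2+\Phi'(r)^2\sup_t\operatorname{Var}Z(t)$. Letting $N\to\infty$ and using Step 2,

$$A(g,g)\ge c\,E[\psi(Z)\,\Phi'(\|Z\|)^2g(\theta)^2]\ge c\int_0^1g^2 .$$

*Step 5. The bound $A(g,g)\le C\|g\|_{W^{1,2}}^2$ on $\mathcal G_j$.* Put $A^0(g,v)=E[\sigma v(\theta)\hat g]$. Then $A^0(g,g)$ is the second derivative of $E\|Z-\delta g\|$ at $\delta=0$. For $|s'-s|\le1$ we have

$$\Phi(s'\wedge r)\le\Phi(s\wedge r)+1_{\{s<r\}}\Phi'(s)(s'-s)+C(s'-s)^2 .$$

Apply this with $s=\|Z\|$ and $s'=\|Z\pm\delta g\|$, and add. Second differences of a norm are nonnegative, so

$$A(g,g)\le\Phi'(r)A^0(g,g)+C\|g\|^2 .$$

Integration by parts gives $A^0(g,v)=\lim_NE\,\partial_g\partial_vs_N(Z)$ for continuous $v$. Moreover,

$$\partial_g\partial_vs_N(x)=\frac N2\iint\big(\epsilon g(t)-\epsilon'g(t')\big)\big(\epsilon v(t)-\epsilon'v(t')\big)\,d\pi(\epsilon,t)\,d\pi(\epsilon',t'),$$

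where $\pi$ is the probability on $\{\pm1\}\times[0,1]$ with density proportional to $e^{N\epsilon x(t)}$.

Put $v_*(t)=\|g\|^2+\int_0^t(g')^2$. The Cauchy–Schwarz inequality and $g_*'\ge1$ give

$$(g(t)-g(t'))^2\le(g_*(t)-g_*(t'))(v_*(t)-v_*(t')).$$

The bounds $g_*\ge1$ and $v_*\ge\|g\|^2$ give

$$(g(t)+g(t'))^2\le(g_*(t)+g_*(t'))(v_*(t)+v_*(t')).$$

Consequently,

$$A^0(g,g)\le A^0(g_*,v_*)\le\|v_*\|\,E|\hat g_*|\le C\|g\|^2_{W^{1,2}} .$$

*Step 6. Nonsingularity and uniqueness.* The space $\mathcal G_j$ is dense in $W^{1,2}$. By Steps 4 and 5, $B_j$ extends to a bounded symmetric form on $W^{1,2}$ with $B_j(v,v)\ge c\int v^2$. For $g\in\mathcal G_j$, the extension agrees with the defining formula for $B_j(g,\cdot)$, by continuity. Together with (16), this proves (C5).

Let $(h_j+u_j)_j$ be optimal, and put $u_0=0$. Lemma 5.1, with $\rho(x)=\|x-h_j-u_j\|$, places this tuple between two semicontinuous optimal tuples. So it suffices to prove that $u=0$ when $u$ is Borel.

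By (15) and log-concavity, $P\ell_{\delta u}=P\ell_0$ for $0\le\delta\le1$. Then (7) gives $|\delta u|_*=O(\delta)$, and Lemma 5.2 gives $u\in\mathbb H$. For $g\in\mathcal G$ with $g_0=0$, Lemma 5.3 and (15) yield

$$B(g,u)+\tfrac12B(g,g)\ge0.$$

Rescaling $g$ shows that $B(g,u)=0$. By (16), $u=0$.

*Step 7. The limit law.* Let $g\in\mathcal G_j$, regarded as a perturbation of the $j$-th center. Lemma 5.3 and (7) give

$$\limsup_{\delta\downarrow0}\delta^{-2}|\delta g|_*^2\le\tfrac12B_j(g,g)+C\|g\|^2.$$

Lemma 5.2 and lower semicontinuity of the Sobolev norm then give $\|g\|^2_{W^{1,2}}\le C(B_j(g,g)+\|g\|^2)$. The last term can be absorbed, using Step 4 and the inequality $\|g\|^2\le\varepsilon\int(g')^2+C_\varepsilon\int g^2$. So $B_j$ is equivalent to the usual inner product.

By (C2), $\nu_j$ has a density bounded above and below on $(0,1)$, and it may have atoms at the two endpoints. The embedding of $W^{1,2}$ in $L^2(\nu_j)$ is compact and injective, with dense range. The min–max principle therefore gives $\lambda_{jm}\asymp m^2$.

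Finally, Theorem 3.4 applies, and its equations extend by density to $g=f_{jm}$:

$$\lambda_{jm}\langle f_{jm},\Psi_j(x)\rangle_{L^2(\nu_j)}=1_{A_j}\Phi'(d_j)\,e_j(f_{jm}).$$

As $(j,m)$ varies, the right-hand sides are centered and orthonormal in $L^2(P)$. This identifies the Gaussian limit. •
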